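# THE LEAST FAVORABLE COVARIANCE MATRIX OF BOUNDED CONDITION NUMBER FOR TESTING A NORMAL MEAN AGAINST THE POSITIVE ORTHANT

Claude

*Autonomous unpublished manuscript*

For testing a multinormal mean against the positive orthant, the null distributions of the likelihood ratio and union-intersection statistics depend on the unknown covariance matrix, and the usual critical values are those of a halfspace. We determine exactly how far these values can be lowered when the covariance matrix has condition number at most $\kappa$. For all $n>p\ge2$ and every positive critical value, the null rejection probability is largest at the positive equicorrelation matrix of condition number $\kappa$ and smallest at its inverse. Both extremal matrices are unique up to scale. They also give sharp bounds for centered Gaussian orthant probabilities. When $p\to\infty$, $p/n\to\zeta<1$ and $0<\alpha<1/2$, the level-$\alpha$ halfspace critical values have asymptotic size $\alpha$ over this class if and only if $\kappa/(\sqrt p\log p)\to\infty$.

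*AMS subject classification:* 62H15, 60E15, 52A39.

## 1. Introduction and preliminary notions

Suppose that $X_1,\dots,X_n$ is a sample from $N_p(\theta,\Sigma)$, where $n>p\ge 2$ and $\Sigma$ is unknown and positive definite. With $\mathcal O=\{\theta:\theta\ge0\}$, the problem is to test

$$H_0:\theta=0\quad\text{against}\quad H_1:\theta\in\mathcal O\setminus\{0\}.\tag{1.1}$$

Let $S=\sum_i(X_i-\bar X)(X_i-\bar X)'$, and let $\pi_S$ be the projection onto $\mathcal O$ in the norm $\|x\|_S^2=x'S^{-1}x$. The union-intersection test (UIT) and the likelihood ratio test (LRT) reject for large values of

$$U_n=\|\pi_S(\sqrt n\bar X)\|_S^2\quad\text{and}\quad L_n=\frac{U_n}{1+\|\sqrt n\bar X-\pi_S(\sqrt n\bar X)\|_S^2},\tag{1.2}$$

respectively. We write $T_n$ for either statistic.

A vector $Z\sim N_p(0,\Sigma)$ has a unique decomposition

$$Z=u-\Sigma y,\qquad u\ge0,\quad y\ge0,\quad u'y=0,\tag{1.3}$$

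in which $u=\pi_\Sigma(Z)$. Let $K$ be the number of positive coordinates of $u$, and put $w_k(\Sigma)=P\{K=k\}$. Under $H_0$, the laws of $L_n$ and $U_n$ are the mixtures, with weights $w_k(\Sigma)$, of the laws of

$$\chi_k^2/\chi^2_{n-p}\quad\text{and}\quad(\chi_k^2/\chi^2_{n-p})(1+\chi^2_{p-k}/\chi^2_{n-p+k}),\tag{1.4}$$

the chi-square variables being independent. The supremum of $P_{0,\Sigma}\{T_n\ge c\}$ over all $\Sigma$ is obtained by using the weights $w_{p-1}=w_p=1/2$, which belong to a halfspace alternative. These results are due to Perlman (1969) and Sen and Tsai (1999); see (3.5)–(3.9) of Tsai (2017).

Tsai (2017, Section 3) shows that tests calibrated by this supremum are dominated by their halfspace counterparts. He also considers lowering the critical value by averaging the null rejection probability against a weight function for $\Sigma$, and leaves the choice of that function open. The supremum is approached along matrices that become singular. This leads us to ask how much can be gained, by any calibration, once nearly singular matrices are excluded. For $\kappa\ge1$ and $\tau>0$, define

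$$\mathcal M_\kappa=\{\Sigma>0:\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)\},\qquad \Sigma_\tau=I+\frac{\tau-1}{p}\mathbf 1\mathbf 1'.\tag{1.5}$$

We prove that $\Sigma_\kappa$ is least favorable in $\mathcal M_\kappa$, and that $\Sigma_{1/\kappa}=\Sigma_\kappa^{-1}$ is most favorable.

For $p=2$ this is an elementary monotonicity in the single correlation; see, for example, the bivariate worst case in Cohen, Olson and Fogarty (2020). For $p\ge3$ it does not follow from an entrywise comparison such as that of Slepian (1962). Indeed, a member of $\mathcal M_\kappa$ can have a correlation of $(\kappa-1)/(\kappa+1)$, whereas all correlations of $\Sigma_\kappa$ equal $(\kappa-1)/(\kappa+p-1)$.

The closest result in general dimension that we know is the condition number bound for the statistical dimension of a cone in Amelunxen, Lotz and Walvin (2020). It applies to every convex cone, and here it gives

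$$\frac1{2\kappa}\le\frac{EK}{p}\le1-\frac1{2\kappa},\qquad\Sigma\in\mathcal M_\kappa.\tag{1.6}$$

For the orthant we obtain attained bounds on the whole distribution of $K$. In particular, as $p\to\infty$ and then $\kappa\to\infty$, the sharp replacement for $1/(2\kappa)$ is asymptotic to $2(\log\kappa)/\kappa$.

We work with the sums

$$h_m(\Sigma)=w_m(\Sigma)+w_{m+2}(\Sigma)+\cdots,\qquad\text{so that}\quad P\{K\ge m\}=h_m+h_{m+1}.\tag{1.7}$$

The numbers $2h_m$ are the Grassmann angles of the cone $\Sigma^{-1/2}\mathcal O$, and $h_p=P\{Z>0\}$. In Section 2 we show that the gradient of $h_m$, $2\le m\le p$, has exactly one positive eigenvalue. In Section 3 we use this to reduce the extremal problem to rank-one perturbations of $I$, and then solve it. Section 4 contains the consequences for critical values, size and power. Section 5 describes what remains open.

## 2. The gradient of the null weights

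Fix $\Sigma$, and let $C=\Sigma^{-1/2}\mathcal O$, with polar cone $C^\circ$. For a face $F$ of $C$, let $P_F$ be the orthogonal projector onto its span, and let $N_F=C^\circ\cap F^\perp$. In this section $\pi$ denotes Euclidean projection onto a convex set. The cells $F+N_F$ partition $R^p$ up to null sets, and on such a cell $\pi_C=P_F$ and $\pi_{C^\circ}=I-P_F$.

The standard normal vector $g=\Sigma^{-1/2}Z$ splits as $g=a+b$, where

$$a=\pi_Cg=\Sigma^{-1/2}u,\qquad b=\pi_{C^\circ}g=-\Sigma^{1/2}y.$$

Let $P$ be the projector $P_F$ of the cell containing $g$; its rank is $K$. Write $E[\,\cdot\,;k]$ for $E[\,\cdot\,1\{K=k\}]$, and set

$$M_k=E[uy';k],\qquad Q_k=E[P-aa';k].$$

The first lemma is a differential formula of Schläfli's type. For $m=p$ it is a form of the identity of Plackett (1954).

**Lemma 2.1.** *For $1\le m\le p$ and every symmetric matrix $\Delta$,*

$$\frac{d}{dt}h_m(\Sigma+t\Delta)\Big|_{t=0}=\tfrac12\operatorname{tr}(\Delta G_m),\qquad G_m=\Sigma^{-1}M_{m-1}=-\Sigma^{-1/2}Q_m\Sigma^{-1/2}.\tag{2.1}$$

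**Proof.** Put $H_k=E[ab';k]$ and $Q_k^\circ=E[I-P-bb';k]$. Note that $H_k=0$ unless $1\le k\le p-1$.

Regard $a$ and $b$ as functions on $R^p$. They are the gradients of $|a|^2/2$ and $|b|^2/2$, and they are Lipschitz, with Jacobians $P$ and $I-P$ almost everywhere. For $s>0$ let $q_s=\exp\{-|a|^2/(2s^2)-|b|^2/2\}$. Integration by parts gives

$$\int a(s^{-2}a+b)'q_s=\int Pq_s,\qquad \int b(s^{-2}a+b)'q_s=\int(I-P)q_s.$$

After rescaling $a$ by $s$ in each cell, these identities become

$$\sum_ks^k(sH_k-Q_k)=0,\qquad\sum_ks^k(s^{-1}H_k'-Q_k^\circ)=0.$$

Comparison of coefficients shows that each $H_k$ is symmetric and that

$$Q_k=H_{k-1},\qquad Q_k^\circ=H_{k+1}.\tag{2.2}$$

Now let $\tilde\Delta=\Sigma^{-1/2}\Delta\Sigma^{-1/2}$ and $\Gamma=I+t\tilde\Delta$. Given a face $F$, write a $N_p(0,\Gamma)$ vector as $a+\Gamma b$ with $a\in\operatorname{span}F$ and $b\in F^\perp$. Then $a$ and $b$ are independent, with densities proportional to $\exp(-a'\Gamma^{-1}a/2)$ and $\exp(-b'\Gamma b/2)$. The weight $w_k(\Sigma+t\Delta)$ is the sum of $P\{a\in F,\ b\in N_F\}$ over the $k$-dimensional faces. Differentiating the two normalized densities at $t=0$, we get

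$$\frac d{dt}w_k(\Sigma+t\Delta)\Big|_{t=0}=\tfrac12\operatorname{tr}\{\tilde\Delta(Q_k^\circ-Q_k)\}=\tfrac12\operatorname{tr}\{\tilde\Delta(H_{k+1}-H_{k-1})\}.$$

The sum over $k=m,m+2,\dots$ telescopes to $-\frac12\operatorname{tr}(\tilde\Delta H_{m-1})$. Finally, $Q_m=H_{m-1}=-\Sigma^{-1/2}M_{m-1}\Sigma^{1/2}$. Q.E.D.

Since $M_0=0$, the lemma recovers the familiar identity $h_1(\Sigma)=h_1(I)=1/2$.

To study the sign of $Q_m$ we use mixed volumes. Fu and Wang (2026) have already applied mixed volumes and the Alexandrov–Fenchel inequality to conic intrinsic volumes, in order to prove their log-concavity. Here we need an inequality that allows the cone to be truncated by a body other than a ball.

Let $\mathbb B$ be the closed unit ball and let $B=C^\circ\cap\mathbb B$. For a convex body $A$, write

$$\operatorname{vol}(sA+B)=\sum_{m=0}^pV_m(A)s^m,\qquad s>0.$$

The coefficient $V_m(A)$ is a constant multiple of a mixed volume, so it is monotone under inclusion. The general Brunn–Minkowski theorem (Schneider, 2014, Theorem 7.4.5) states that, for convex bodies $A_0,A_1$ and $2\le m\le p$,

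$$\lambda\mapsto V_m\big((1-\lambda)A_0+\lambda A_1\big)^{1/m}\ \text{ is concave on }[0,1].\tag{2.3}$$

**Lemma 2.2.** *For every convex body $A\subset C$,*

$$V_m(A)\ge W_m(A):=\sum_{\dim F=m}\operatorname{vol}_m(A\cap F)\operatorname{vol}_{p-m}(B\cap N_F).\tag{2.4}$$

*Equality holds for $A=C\cap\mathbb B$.*

**Proof.** The Lipschitz map $\pi_A$ is the gradient of the convex function $\varphi_A(x)=\max_{z\in A}(x'z-|z|^2/2)$. Hence $s\pi_A+\pi_B$ is the gradient of $\varphi=s\varphi_A+\varphi_B$, and its range lies in $sA+B$.

The function $\varphi$ differs from the support function of $sA+B$ by a bounded amount. For each interior point $z$ of $sA+B$, therefore, $\varphi(x)-x'z$ attains its minimum, and $z$ is in the range of $\nabla\varphi$. If such a point has two preimages, the convex conjugate of $\varphi$ is not differentiable there. These points form a null set. The area formula now gives

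$$\operatorname{vol}(sA+B)=\int\det(sD\pi_A+D\pi_B)\,dx.$$

Both Jacobians are symmetric and positive semidefinite almost everywhere. The integrand is thus a polynomial in $s$ with nonnegative coefficients, and $V_m(A)$ is the integral of its $m$th coefficient.

On the convex set $(A\cap F)+(B\cap N_F)$ we have $\pi_Cx\in A$ and $\pi_{C^\circ}x\in B$. Hence $\pi_A=P_F$ and $\pi_B=I-P_F$ on this set, and the integrand equals $s^{\dim F}$ almost everywhere on it. Summing over the $m$-dimensional faces proves (2.4).

If $A=C\cap\mathbb B$, then $sA+B=\{x:|\pi_Cx|\le s,\ |\pi_{C^\circ}x|\le1\}$, because these two norms are the distances from $x$ to $C^\circ$ and to $C$. Computed cell by cell, the volume of this set is $\sum_mW_m(A)s^m$. Q.E.D.

We next take a second variation in (2.3). This way of obtaining a Poincaré inequality goes back to Hilbert; see also Colesanti (2008). For $m=p$, the nonstrict inequality below also follows from the variance inequality of Brascamp and Lieb (1976).

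**Proposition 2.1.** *For $2\le m\le p$, the matrix $G_m$ is negative semidefinite on some hyperplane through the origin. The matrix $G_p$ is negative definite on such a hyperplane.*

**Proof.** Define a measure on the unit sphere by $\mu(\cdot)=P\{a/|a|\in\cdot\,,\ K=m\}$. If $D$ is a convex body with the origin in its interior and with radial function $r$, polar coordinates in each face give

$$W_m(C\cap D)=c_{m,p}\int r^m\,d\mu,\tag{2.5}$$

where $c_{m,p}>0$ is a constant.

(I) Let $\psi$ be a smooth function on the sphere with $\int\psi\,d\mu=0$, and let $\nabla$ denote the spherical gradient. We claim that

$$\int\{|\nabla\psi|^2-(m-1)\psi^2\}\,d\mu\ge0.\tag{2.6}$$

For small $|t|$, the function $1+t\psi$ is the support function of a convex body $D_t$. The bodies $A_t=C\cap D_t$ satisfy $A_{(1-\lambda)s+\lambda t}\supset(1-\lambda)A_s+\lambda A_t$. By (2.3) and monotonicity, $V_m(A_t)^{1/m}$ is concave in $t$. Since $A_0=C\cap\mathbb B$, Lemma 2.2 yields

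$$W_m(A_t)^{1/m}+W_m(A_{-t})^{1/m}\le2W_m(A_0)^{1/m}.\tag{2.7}$$

Extend $\psi$ to be positively homogeneous of degree one. The radial function of $D_t$ is

$$r_t(x)=\min_{\eta\perp x}\{(1+|\eta|^2)^{1/2}+t\psi(x+\eta)\}.$$

The extension is Lipschitz, so the minimizing $\eta$ is $O(t)$. Taylor's formula then gives $r_t=1+t\psi-t^2|\nabla\psi|^2/2+O(|t|^3)$, uniformly on the sphere. Consequently

$$\int r_t^m\,d\mu=w_m(\Sigma)-\frac{mt^2}2\int\{|\nabla\psi|^2-(m-1)\psi^2\}\,d\mu+O(|t|^3).$$

Together with (2.5) and (2.7), this proves (2.6).

(II) Let $z$ satisfy $\int z'x\,d\mu(x)=0$. For each $m$-dimensional face $F$, choose a smooth function $\chi_F$ from the sphere to $[0,1]$ that vanishes near all the other $m$-dimensional faces. Put

$$\psi(x)=z'x-\sum_F\chi_F(x)\,z'(I-P_F)x.$$

At a unit vector $x\in F$ we have $\psi(x)=z'x$ and

$$|\nabla\psi(x)|^2=|P_Fz|^2-(z'x)^2+(1-\chi_F(x))^2|(I-P_F)z|^2.$$

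Apply (2.6), and let each $\chi_F$ tend to one on the relative interior of $F$. By dominated convergence,

$$m\int(z'x)^2d\mu\le E[|Pz|^2;m].$$

Given $K=m$, the variable $|a|^2$ is $\chi_m^2$ and is independent of $a/|a|$. The left side is therefore $E[(z'a)^2;m]$, so $z'Q_mz\ge0$. The first assertion follows from (2.1).

(III) Let $m=p$, and suppose that $z'Q_pz=0$ for a vector $z$ as in (II). The nonnegative quadratic form (2.6) then vanishes at $\psi_0(x)=z'x$. Hence

$$\int\{\nabla\psi_0'\nabla\psi-(p-1)\psi_0\psi\}\,d\mu=0$$

for all smooth $\psi$ of mean zero. This also holds for constants, and so it holds for all smooth $\psi$.

Here $\mu$ is a multiple of surface measure on the spherical simplex cut out by $C$, and the spherical Laplacian of $\psi_0$ is $-(p-1)\psi_0$. By Green's formula, the normal derivative of $\psi_0$ vanishes on every facet. Thus $z$ is orthogonal to all $p$ facet normals of $C$, and $z=0$. Q.E.D.

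We return to the coordinates of (1.3). On the event that $u$ has support $J$, with complement $N$, a change of variables shows that $(u_J,y_N)$ has the subprobability density

$$(2\pi)^{-p/2}|\Sigma|^{-1/2}|\Sigma_{NN}|\exp\{-\tfrac12u'\Sigma^{-1}u-\tfrac12y'\Sigma y\},\qquad u_J>0,\ y_N>0.\tag{2.8}$$

For $2\le m\le p$, it follows that $M_{m-1}$ has zero diagonal and strictly positive off-diagonal entries. By the Perron–Frobenius theorem it has a positive eigenvalue with a positive eigenvector. It is also similar to $\Sigma^{1/2}G_m\Sigma^{1/2}$, so Proposition 2.1 gives the following.

**Proposition 2.2.** *For $2\le m\le p$, each of $G_m$ and $M_{m-1}=\Sigma G_m$ has exactly one positive eigenvalue, counted with multiplicity. The corresponding eigenvector of $M_{m-1}$ can be chosen strictly positive. Moreover, $G_p$ is nonsingular.*

## 3. The extremal covariance matrices

We first treat rank-one perturbations of the identity. For the orthant probability itself and $\gamma<0$, the next lemma is related to the inequalities for weighted sums of Yu (2011).

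**Lemma 3.1.** *Let $\Sigma=I+\gamma vv'$, where $|v|=1$, $v>0$, $\gamma>-1$ and $\gamma\ne0$. If $M_k$ is symmetric for some $1\le k\le p-1$, then $v=\mathbf 1/\sqrt p$.*

**Proof.** Suppose that $v_i>v_j$. We have $\Sigma^{-1}=I-\tilde\gamma vv'$, with $\tilde\gamma=\gamma/(1+\gamma)$. By (2.8),

$$(M_k)_{ij}=c\sum_{(J,N)}f_J(v_i)\tilde f_N(v_j),\qquad (M_k)_{ji}=c\sum_{(J,N)}f_J(v_j)\tilde f_N(v_i).\tag{3.1}$$

Here $c>0$, the sums run over the partitions $(J,N)$ of $\{1,\dots,p\}\setminus\{i,j\}$ with $|J|=k-1$, and

$$f_J(r)=\int s\exp\{-\tfrac12(s^2+|u_J|^2)+\tfrac12\tilde\gamma(rs+v_J'u_J)^2\}\,ds\,du_J,$$

$$\tilde f_N(r)=(1+\gamma r^2+\gamma|v_N|^2)\int s\,q\,ds\,dy_N,$$

where

$$q=\exp\{-\tfrac12(s^2+|y_N|^2)-\tfrac12\gamma\ell^2\},\qquad\ell=rs+v_N'y_N.$$

All integrals are over positive orthants. Both functions are finite and positive for $0<r\le v_i$. The function $f_J$ is strictly increasing if $\gamma>0$ and strictly decreasing if $\gamma<0$.

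We show that $\tilde f_N$ moves in the opposite direction. Let $\beta_0$ be the integral of $q$ over the facet $s=0$, and let $\beta_l$ be its integral over the facet $y_l=0$, for $l\in N$. Integrating the partial derivatives of $q$ gives

$$\int(s+\gamma r\ell)q=\beta_0,\qquad\int(y_l+\gamma v_l\ell)q=\beta_l.$$

Multiply these equations by $r$ and $v_l$, respectively, and add them. The result is

$$(1+\gamma r^2+\gamma|v_N|^2)\int\ell q=r\beta_0+\sum_{l\in N}v_l\beta_l.$$

Substitution in the equation for $\beta_0$ yields

$$\tilde f_N(r)=(1+\gamma|v_N|^2)\beta_0-\gamma\sum_{l\in N}v_l\,r\beta_l.\tag{3.2}$$

Now $\beta_0$ is free of $r$. After the substitution $\sigma=rs$, the integral $r\beta_l$ depends on $r$ only through the factor $\exp\{-\sigma^2/(2r^2)\}$, so it increases with $r$. Thus $\tilde f_N$ is nonincreasing if $\gamma>0$ and nondecreasing if $\gamma<0$.

By (3.1), the difference $(M_k)_{ij}-(M_k)_{ji}$ is nonzero and has the sign of $\gamma$. This contradicts symmetry. Q.E.D.

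**Theorem 3.1.** *Let $p\ge2$, $\kappa\ge1$ and $\Sigma\in\mathcal M_\kappa$. For $2\le m\le p$, the function $h_m(\Sigma_\tau)$ is strictly increasing in $\tau$, and*

$$h_m(\Sigma_{1/\kappa})\le h_m(\Sigma)\le h_m(\Sigma_\kappa).\tag{3.3}$$

*For $m=p$, that is, for the orthant probability $P\{Z>0\}$, equality on either side holds only if $\Sigma$ is a scalar multiple of the matrix on that side.*

**Proof.** Since $\Sigma_\tau\mathbf 1=\tau\mathbf 1$, Lemma 2.1 gives

$$\frac d{d\tau}h_m(\Sigma_\tau)=\frac{\mathbf 1'M_{m-1}\mathbf 1}{2p\tau}>0.\tag{3.4}$$

The weights are unchanged when $\Sigma$ is multiplied by a positive scalar. We may therefore normalize its eigenvalues.

(I) *The upper bound.* Fix $\epsilon>0$, and let $\Sigma$ maximize

$$h_m(\Sigma)-\tfrac\epsilon2\log|\Sigma|\tag{3.5}$$

over the compact set of symmetric matrices with all eigenvalues in $[1,\kappa]$. Twice the gradient of (3.5) is $G=G_m-\epsilon\Sigma^{-1}$. By Proposition 2.1, $G$ is negative definite on a hyperplane.

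Suppose that two eigenvalues of $\Sigma$, counted with multiplicity, exceed one. The span of the corresponding eigenvectors contains a nonzero vector $z$ of that hyperplane. For small $t>0$, the matrix $\Sigma-tzz'$ is feasible and gives a larger value of (3.5), which is impossible. Hence

$$\Sigma=I+\gamma vv',\qquad|v|=1,\quad0\le\gamma\le\kappa-1.$$

Assume that $\gamma\ne0$. Orthogonal conjugation preserves both the feasible set and the determinant. Differentiating along such conjugations gives $\operatorname{tr}\{\Omega(\Sigma G_m-G_m\Sigma)\}=0$ for every skew-symmetric $\Omega$. The commutator is itself skew-symmetric, so it vanishes. Therefore $M_{m-1}=\Sigma G_m$ is symmetric, and $G_mv=\lambda v$ for some $\lambda$.

It is feasible to decrease $\gamma$, so $v'Gv\ge0$, and hence $\lambda>0$. Thus $v$ is an eigenvector of $M_{m-1}$ with the positive eigenvalue $(1+\gamma)\lambda$. By Proposition 2.2 we may take $v>0$, and Lemma 3.1 gives $v=\mathbf 1/\sqrt p$.

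Whether or not $\gamma=0$, the maximizer is $\Sigma_\tau$ for some $\tau\in[1,\kappa]$. By (3.4), every feasible matrix then satisfies $h_m\le h_m(\Sigma_\kappa)+\frac12\epsilon p\log\kappa$. Let $\epsilon\to0$.

(II) *The lower bound.* Minimize (3.5) over the matrices with all eigenvalues in $[1/\kappa,1]$. If two eigenvalues of a minimizer were below one, a feasible perturbation $\Sigma+tzz'$ would decrease (3.5). Hence $\Sigma=I+\gamma vv'$, with $1/\kappa-1\le\gamma\le0$.

If $\gamma\ne0$, it is feasible to increase $\gamma$, so again $v'Gv\ge0$. The remaining steps of (I) show that the minimizer is $\Sigma_\tau$ with $\tau\in[1/\kappa,1]$. Use (3.4) and let $\epsilon\to0$.

(III) *Equality.* Let $m=p$. After scaling, a matrix giving equality is an extremizer of (3.5) with $\epsilon=0$. The arguments above still apply: $G_p$ is negative definite on a hyperplane, and $\lambda\ge0$ implies $\lambda>0$ because $G_p$ is nonsingular. The matrix is therefore some $\Sigma_\tau$, and (3.4) determines $\tau$. Q.E.D.

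By (1.7), the variable $K$ is stochastically largest over $\mathcal M_\kappa$ at $\Sigma_\kappa$, and smallest at $\Sigma_{1/\kappa}$. The weights do not depend on the units of the coordinates. Hence (3.3) also holds whenever the correlation matrix of $\Sigma$ belongs to $\mathcal M_\kappa$.

The extremal weights are explicit. Let $o_j(r)=P\{N_j(0,I+r\mathbf 1\mathbf 1')>0\}$, with $o_0=1$, and put $r=(\tau-1)/p$. Then (2.8) gives

$$w_{p-j}(\Sigma_\tau)=\binom pj\,o_j\Big(-\frac r{1+jr}\Big)\,o_{p-j}\Big(\frac r{1+jr}\Big).\tag{3.6}$$

This formula, and a one-dimensional integral for $o_j$, can be found in Kabluchko and Zaporozhets (2020). For example, when $p=3$ and $\kappa=4$, the least favorable weights $(w_0,\dots,w_3)$ are approximately $(0.044,\,0.25,\,0.456,\,0.25)$. The halfspace weights are $(0,0,0.5,0.5)$.

## 4. How far can the critical values be lowered?

Let $\xi_1,\dots,\xi_n$ be independent standard normal variables, independent of $K$, and put

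$$R_1=\sum_{i\le K}\xi_i^2,\qquad R_2=\sum_{K<i\le p}\xi_i^2,\qquad R_3=\sum_{i>p}\xi_i^2.$$

Given $K$, the ratio $R_1/R_3$ is independent of $(R_1+R_3,R_2)$. Thus (1.4) says that, under $H_0$,

$$L_n\overset d=\frac{R_1}{R_3},\qquad U_n\overset d=\frac{R_1}{R_1+R_3}\cdot\frac{R_1+R_2+R_3}{R_3}.\tag{4.1}$$

**Theorem 4.1.** *Let $n>p\ge2$, $\kappa\ge1$ and $c>0$, and let $T_n$ be $L_n$ or $U_n$. For every $\Sigma\in\mathcal M_\kappa$,*

$$P_{0,\Sigma_{1/\kappa}}\{T_n\ge c\}\le P_{0,\Sigma}\{T_n\ge c\}\le P_{0,\Sigma_\kappa}\{T_n\ge c\}.\tag{4.2}$$

*Equality on either side holds if and only if $\Sigma$ is a scalar multiple of the matrix on that side.*

**Proof.** For fixed $\xi_1,\dots,\xi_n$, both expressions in (4.1) increase with $K$. When $K$ passes from $k-1$ to $k$, each crosses $c$ with positive probability. The probability $\rho_k$ that the expression is at least $c$, given $K=k$, is therefore strictly increasing in $k$, with $\rho_0=0$. Now

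$$P_{0,\Sigma}\{T_n\ge c\}=\sum_{m=1}^p(\rho_m-\rho_{m-1})\{h_m(\Sigma)+h_{m+1}(\Sigma)\},$$

where $h_1=1/2$ and $h_{p+1}=0$. All the coefficients are positive, so Theorem 3.1 applies. Q.E.D.

Fix $0<\alpha<1/2$ from now on. Let $c_\alpha(\tau)$ be the solution of $P_{0,\Sigma_\tau}\{T_n\ge c\}=\alpha$. It exists because $P\{K\ge1\}\ge1/2$, and it is strictly increasing in $\tau$. Let $c_\alpha(\infty)$ be the halfspace critical value. Theorem 4.1 settles both methods of calibration over $\mathcal M_\kappa$.

**Corollary 4.1.** *The test $T_n\ge c$ has level $\alpha$ over $\mathcal M_\kappa$ if and only if $c\ge c_\alpha(\kappa)$, and $c_\alpha(\kappa)<c_\alpha(\infty)$.*

*If $c$ is instead determined by $\int P_{0,\Sigma}\{T_n\ge c\}\,\nu(d\Sigma)=\alpha$, for a probability measure $\nu$ on $\mathcal M_\kappa$, then*

$$c_\alpha(1/\kappa)\le c\le c_\alpha(\kappa).$$

*The resulting test has level $\alpha$ over $\mathcal M_\kappa$ if and only if $\nu$ is concentrated on the scalar multiples of $\Sigma_\kappa$.*

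The next theorem finds how large $\kappa$ must be before the halfspace calibration ceases to be conservative.

**Theorem 4.2.** *Suppose that $p\to\infty$, $p/n\to\zeta\in[0,1)$ and $\kappa/(\sqrt p\log p)\to\omega\in[0,\infty]$. Then*

$$\sup_{\Sigma\in\mathcal M_\kappa}P_{0,\Sigma}\{T_n\ge c_\alpha(\infty)\}\longrightarrow\Phi\Big(-z_\alpha-\frac{(1-\zeta)^{j/2}}{\sqrt2\,\omega}\Big),\tag{4.3}$$

*where $z_\alpha=\Phi^{-1}(1-\alpha)$, and $j=1$ for the LRT and $j=3$ for the UIT. The limit is understood to be $0$ for $\omega=0$ and $\alpha$ for $\omega=\infty$.*

**Proof.** By Theorem 4.1 we may take $\Sigma=\Sigma_\kappa$. With $r=(\kappa-1)/p$, write $-Z_i=\eta_i+\sqrt r\,\eta_0$, where the $\eta_i$ are independent standard normal variables. By (1.3), $y_i=(\eta_i-\hat t)_+$, where $\hat t$ is the zero of the strictly increasing function

$$\Psi(t)=t+\sqrt r\,\eta_0-r\sum_{i=1}^p(\eta_i-t)_+.\tag{4.4}$$

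Almost surely, $p-K=\#\{1\le i\le p:\eta_i>\hat t\}$. Put $e(t)=E(\eta_1-t)_+$. As $t\to\infty$,

$$e(t)\sim\{1-\Phi(t)\}/t,\qquad E(\eta_1-t)_+^2\sim2\{1-\Phi(t)\}/t^2.\tag{4.5}$$

First let $0<\omega<\infty$. For fixed $d>0$, define $s_d$ by $1-\Phi(s_d)=d/\sqrt p$, so that $s_d^2\sim\log p$. By (4.5), the variable $r\sum_i(\eta_i-s_d)_+$ has mean asymptotic to $\omega d\,s_d$ and variance $O(p^{-1/2}\log p)$. Also $r\to0$. Hence, in probability,

$$\Psi(s_d)/s_d\to1-\omega d,\qquad p^{-1/2}\#\{1\le i\le p:\eta_i>s_d\}\to d.$$

Taking $d$ on either side of $1/\omega$ shows that $(p-K)/\sqrt p\to1/\omega$ in probability. Therefore $R_2/\sqrt p\to1/\omega$ as well.

Let $R=(R_1+R_2)/R_3$. Then $\log R$ is asymptotically normal, with center $\log\{p/(n-p)\}$ and variance

$$\sigma_p^2=\frac2p+\frac2{n-p}\sim\frac2{p(1-\zeta)}.$$

The two expressions in (4.1) equal

$$R\Big(1-\frac{R_2}{R_1+R_2}\Big)\quad\text{and}\quad R\Big(1-\frac{R_2}{R_1+R_2}\cdot\frac{R_3}{R_1+R_3}\Big).$$

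Their logarithms fall below $\log R$ by $1/(\omega\sqrt p)$ and $(1-\zeta)/(\omega\sqrt p)$, respectively, up to $o_P(p^{-1/2})$. Under the halfspace weights $R_2=O_P(1)$, so

$$\log c_\alpha(\infty)=\log\{p/(n-p)\}+\sigma_p\{z_\alpha+o(1)\}.$$

This proves (4.3) for $0<\omega<\infty$. The two remaining cases follow because the supremum is nondecreasing in $\kappa$ and lies in $[0,\alpha]$. Q.E.D.

For fixed $\kappa$, the critical value can be reduced by a constant factor. Part (iii) of the next theorem is a limit on what this reduction can achieve.

**Theorem 4.3.** *Fix $\kappa>1$, and suppose that $p\to\infty$ and $p/n\to\zeta\in[0,1)$. Let $t_\kappa>0$ be the unique solution of $t=(\kappa-1)e(t)$, and put $f_\kappa=\Phi(t_\kappa)$.*

*(i) The maximum and minimum of $EK/p$ over $\mathcal M_\kappa$ converge to $f_\kappa$ and $1-f_\kappa$. As $\kappa\to\infty$, $1-f_\kappa\sim2(\log\kappa)/\kappa$.*

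*(ii) The ratio $c_\alpha(\kappa)/c_\alpha(\infty)$ converges to $f_\kappa$ for the LRT, and to $f_\kappa/(1-\zeta+\zeta f_\kappa)$ for the UIT.*

*(iii) Let $c_n$ be any nonrandom critical values for which $T_n\ge c_n$ has level $\alpha$ over $\mathcal M_\kappa$. Then $P_{\theta,I}\{T_n\ge c_n\}\to0$ along every sequence with $n|\theta|^2=o(p)$.*

**Proof.** At $\Sigma_\kappa$, the law of large numbers applied to (4.4) gives $\hat t\to t_\kappa$, and then $K/p\to f_\kappa$, in probability. Rewriting (1.3) as $-\Sigma^{-1}Z=y-\Sigma^{-1}u$ shows that $w_k(\Sigma^{-1})=w_{p-k}(\Sigma)$. The two limits in (i) now follow from Theorem 3.1.

As $\kappa\to\infty$ we have $t_\kappa\to\infty$, and (4.5) gives $1-f_\kappa\sim t_\kappa^2/\kappa$. Taking logarithms gives $t_\kappa^2\sim2\log\kappa$, which completes (i).

Whenever $K/p\to f$ in probability, (4.1) shows that $(n-p)T_n/p$ converges in probability to $f$ for the LRT, and to $f/(1-\zeta+\zeta f)$ for the UIT. The choices $f=f_\kappa$ and $f=1$ prove (ii).

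At $\Sigma=I$, the variable $K$ is binomial with parameters $p$ and $1/2$. By Chernoff's bounds, $R_1/p$, $(R_1+R_2)/p$ and $R_3/(n-p)$ lie within any fixed distance of $1/2$, $1$ and $1$, except with probability exponentially small in $p$. Both limits in the preceding paragraph are strictly increasing in $f$. Since $f_\kappa>1/2$ and $c_n\ge c_\alpha(\kappa)$, there is a $\delta>0$ such that $P_{0,I}\{T_n\ge c_n\}\le\exp(-\delta p)$ for large $p$.

The likelihood ratio of $(\theta,I)$ to $(0,I)$ has second moment $\exp(n|\theta|^2)$ under the null hypothesis. The Cauchy–Schwarz inequality therefore gives

$$P_{\theta,I}\{T_n\ge c_n\}\le\exp\{(n|\theta|^2-\delta p)/2\}\to0.\qquad\text{Q.E.D.}$$

In the same regime, the power of Hotelling's $T^2$-test at $\Sigma=I$ tends to one as soon as $n|\theta|^2/\sqrt p\to\infty$, as is seen from its noncentral $F$ distribution. Thus no fixed bound $\kappa>1$, however close to one, lets the LRT or the UIT with a valid nonrandom critical value match Hotelling's test in high dimension.

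## 5. The difficulty for other cones

Lemma 3.1 relies on the permutation symmetry of the orthant and on the product form (2.8). For a cone without this symmetry, different sums $h_m$ may be maximized by different matrices. The least favorable matrix could then depend on $n$, on $\alpha$ and on the statistic, and we do not determine it. Even for the orthant, we have proved uniqueness only for $h_p$ and for the rejection probabilities, not for each $h_m$ with $m<p$. Finally, the results concern nonrandom critical values. They do not restrict conditional tests, whose critical values depend on the data.
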